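# Independent factors are extremal for the Hadamard product of sample covariance matrices in a quadratic regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times p}$ each have i.i.d. centered entries of unit variance, with arbitrary dependence between the two matrices, and let $\frac n{dp}\to\gamma>0$ and $\frac pd\to a>0$. We show that, almost surely, every limit point of the eigenvalue distribution of $\frac1dXX^\top\odot\frac1pYY^\top$ is at least as spread out as the Marchenko–Pastur law of shape $\gamma$. The comparison holds for the Stieltjes transform on the negative axis, for the variance, and for both edges of the support. Equality of the variances forces equality of the laws. As a consequence, the Marchenko–Pastur limit holds in probability as soon as every two rows of $X$ are independent of the corresponding two rows of $Y$. An example shows that one row is not enough.

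## 1. Introduction and main results

Marchenko and Pastur [MP67] found the limiting spectrum of the Gram matrix of $n$ independent isotropic vectors with i.i.d. coordinates in dimension $N$, when $n/N\to\gamma$. With $\gamma_\pm=(1\pm\sqrt\gamma)^2$, the normalized limit is

$$
\mu_{\mathrm{MP}_\gamma}(\mathrm dx)=\Big(1-\frac1\gamma\Big)_+\delta_0+\frac{\sqrt{(\gamma_+-x)(x-\gamma_-)}}{2\pi\gamma x}\,\mathbf 1_{[\gamma_-,\gamma_+]}(x)\,\mathrm dx .
$$

It has mean $1$ and variance $\gamma$. Independence of the coordinates was later replaced by concentration of quadratic forms [BZ08, Yas16]; see [BS10] for the classical theory.

Hadamard products of Gram matrices arise in machine learning through the Neural Tangent Kernel. As a model for this kernel, Abou Assaly and Benigni [AB25] studied

$$
M=\frac1dXX^\top\odot\frac1pYY^\top,\qquad X\in\mathbb R^{n\times d},\quad Y\in\mathbb R^{n\times p}. \tag{1.1}
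$$

They obtained the limit $\mu_{\mathrm{MP}_\gamma}$ for independent $X$ and $Y$ with four finite moments. Related tensor models appear in [AHH12, Lyt18, BVZ21]. Benigni and Zaklani [BZ26] allow correlations within the rows of independent factors. Benigni and Paquette [BP25] treat the Neural Tangent Kernel itself, where the dependence between the factors changes the limit.

In these works the matrix is a Gram matrix of independent vectors, possibly after conditioning on the network weights. Results for dependent vectors, such as [HS08, Ada11, OR12], impose conditions on their joint law. We ask how much of the theorem of [AB25] survives when nothing is assumed about the dependence between $X$ and $Y$. In particular, each row of $Y$ may depend on the whole of $X$, and the coupling may be designed to make $M$ as well conditioned as possible.

**Assumption 1.1.** The entries of $X$ are i.i.d., and so are the entries of $Y$. Both entry laws are centered, have variance $1$, and do not depend on $n$. The joint law of $(X,Y)$ is otherwise arbitrary.

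**Assumption 1.2.** As $n\to\infty$, we have $\frac n{dp}\to\gamma\in(0,\infty)$ and $\frac pd\to a\in(0,\infty)$.

Let $\mu_n$ be the empirical eigenvalue distribution of $M$, and write $s_\mu(\lambda)=\int(x+\lambda)^{-1}\mu(\mathrm dx)$.

**Theorem 1.3.** *Under Assumptions 1.1 and 1.2, almost surely $(\mu_n)$ is tight, and every weak limit point $\mu$ has mean $1$, finite variance, and the following properties.*

1. *$s_\mu(\lambda)\ge s_{\mu_{\mathrm{MP}_\gamma}}(\lambda)$ for every $\lambda>0$, and $\operatorname{Var}(\mu)\ge\gamma$.*
2. *If any one of these inequalities is an equality, then $\mu=\mu_{\mathrm{MP}_\gamma}$.*
3. *The support of $\mu-(1-\frac1\gamma)_+\delta_0$ has supremum at least $\gamma_+$ and infimum at most $\gamma_-$.*

Independent factors attain all these bounds. With the eigenvalues in decreasing order, part 3 gives, almost surely,

$$
\liminf\lambda_1(M)\ge\gamma_+,\qquad \limsup\lambda_{\min(n,dp)}(M)\le\gamma_- .
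$$

So no coupling brings the condition number below the Marchenko–Pastur ratio. Integrating part 1 shows that no coupling increases $\int\log(1+tx)\,\mu(\mathrm dx)$ either, for any $t>0$.

These bounds are not deterministic. The rank of $M$ only gives the Welch bound $\operatorname{Var}(\mu)\ge(\gamma-1)_+$ [Wel74], and for $n=dp$ an orthonormal product basis gives $M=I$.

Part 2 reduces the independence hypothesis of [AB25] to one scalar inequality.

**Corollary 1.4.** *Under Assumptions 1.1 and 1.2, suppose that*

$$
\limsup_{n\to\infty}\frac1n\sum_{i\ne j}\mathbb E\big[M_{ij}^2\big]\le\gamma. \tag{1.2}
$$

*Then $\mu_n\to\mu_{\mathrm{MP}_\gamma}$ weakly in probability. This applies if, for all $i\ne j$, the pair of rows $i,j$ of $X$ is independent of the pair of rows $i,j$ of $Y$.*

No fourth moment is needed, although this part is a routine truncation. Two examples limit further improvement.

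**Example 1.5 (one row is not enough).** Let $p=d$, let $X$ have i.i.d. uniform signs, and let $Y=XD$ with $D$ an independent diagonal matrix of uniform signs. Each row of either matrix is independent of the entire other matrix. However, $M-\frac1d\mathbf 1\mathbf 1^\top$ is the Gram matrix of the vectors $(\sqrt2X_{ik}X_{il}/d)_{k<l}$, of dimension $\binom d2$. By [BVZ21, Theorem 1.5], the limit is $\mu_{\mathrm{MP}_{2\gamma}}$.

**Example 1.6 (independence within a factor cannot be weakened in the same way).** Let $n=2^t$ and index the rows by $i\in\mathbb F_2^t$. Set $X_{ik}=\varepsilon_k(-1)^{i\cdot\xi_k}$ and $Y_{il}=\varepsilon'_l(-1)^{i\cdot\xi'_l}$, with all signs and frequencies independent and uniform. Then $X$ and $Y$ are independent, any three rows of either matrix have i.i.d. entries, and (1.2) holds. The eigenvalues of $M$ are $\frac n{dp}\#\{(k,l):\xi_k+\xi'_l=\xi\}$ for $\xi\in\mathbb F_2^t$. Hence

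$$
\mathbb E\,\mu_n(\{0\})\ge(1-d/n)^p\to e^{-1/\gamma}>(1-1/\gamma)_+,
$$

and the conclusion of Corollary 1.4 fails.

Our proof uses the i.i.d. structure of both marginals, so it does not cover the Neural Tangent Kernel.

## 2. Proof of the main result

We first introduce a pair of approximate Dyson equations, and show in Proposition 2.2 that they imply the three conclusions. Proposition 2.6 derives these equations for every coupling when the entries take finitely many values. Proposition 2.7 removes that restriction.

The difficulty is that a row may be determined by the other rows, so deleting it creates no independence. Instead, we reveal a small amount of information and draw a conditionally independent copy of $(X,Y)$. This information is enough to compare the two resolvents on tensor product vectors, but too little to predict either factor.

The conditioning is inspired by the pinning arguments of [Mon08, RT12] and the increment argument of [Tao06]. The sampling step is in the spirit of Maurey's empirical method [Pis81]. The equations resemble those for Gaussian block matrices [ROBS08].

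Put $N=dp$. Let $x_i$ and $y_i$ be the rows of $X/\sqrt d$ and $Y/\sqrt p$, and let $Z\in\mathbb R^{N\times n}$ have columns $z_i=x_i\otimes y_i$. For this or any other $N\times n$ matrix $Z$, set

$$
M=Z^\top Z,\quad S=ZZ^\top,\quad G=(\lambda+S)^{-1},\quad R=\lambda(\lambda+M)^{-1}=I-Z^\top GZ .
$$

The matrix $Z_T$ consists of the columns indexed by $T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and

$$
\tau(A)=\frac1N\mathbb E\operatorname{Tr}A,\qquad \|A\|_r=\Big(\frac1n\mathbb E\operatorname{Tr}(A^*A)^{r/2}\Big)^{1/r},\qquad \operatorname{Av}f_k=\frac1n\sum_{k=1}^n\mathbb Ef_k .
$$

Given a $\sigma$-field $\mathcal F$, put $\overline A=\mathbb E[A\mid\mathcal F]$. Given sets $T_1,\dots,T_n\subset\{1,\dots,n\}$, put $A^\sharp_{jk}=A_{jk}\mathbf 1_{j\in T_k}$. Finally, fix $C_0=2+2\gamma(a+1/a)$.

**Definition 2.1.** A probability measure $\mu$ on $[0,\infty)$ belongs to $\mathcal D$ if, along some sequence with $n\to\infty$ and $n/N\to\gamma$, there are random $N\times n$ matrices $Z$, $\sigma$-fields $\mathcal F$ and random sets $T_k\ni k$ such that:

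- **(a)** $\operatorname{Tr}M^2\le C_0n$, and the mean eigenvalue distribution of $M$ converges to $\mu$;
- **(b)** $\max_k\|Z_{T_k}^\top Z_{T_k}-I\|$ is bounded by a deterministic sequence tending to $0$;
- **(c)** for every positive integer $\lambda$, the matrix $\Xi=GZ-\overline GZR^\sharp$ satisfies
$$
\big\|\overline{\Xi Z^\top}\big\|_1\to0,\qquad \big\|(Z^\top\Xi)^\sharp\big\|_2\to0 .
$$

A diagonal argument shows that $\mathcal D$ is weakly closed. By (a), it is compact.

**Proposition 2.2.** *Every $\mu\in\mathcal D$ has mean $1$, finite variance, and properties 1–3 of Theorem 1.3.*

*Proof.* The claims about the mean and the finiteness of the variance follow from (a) and (b). By (b), applied column by column,

$$
\|ZA^\sharp\|_2\le2\|A\|_2,\qquad\|(Z^\top B)^\sharp\|_2\le2\|B\|_2,\qquad\|(MA^\sharp)^\sharp-A^\sharp\|_2=o(1)\|A\|_2 . \tag{2.1}
$$

By (a), $\|Z\|_4\le C$. Hölder's inequality then gives $\|ZA^\sharp Z^\top\|_{4/3}\le C\|A\|_2$.

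*A scalar identity.* The mean eigenvalue distribution of $S$ tends to $\underline\mu=(1-\gamma)\delta_0+\gamma\mu$. Form $M_*$ and $S_*$ by moving each eigenvalue of $M$ and $S$ to a nearest point of $\operatorname{supp}\mu$ and $\operatorname{supp}\underline\mu$, respectively. On the connected domain $\mathbb C\setminus(-\operatorname{supp}\mu)$, define

$$
\Phi(\lambda)=\overline{\lambda(\lambda+S_*)^{-1}},\qquad\Theta(\lambda)=\overline{Z\big((\lambda+M_*)^{-1}\big)^\sharp Z^\top},
$$

where $\lambda/(\lambda+0)$ means $1$. These functions are analytic. The norms $\|\Phi\|$ and $\|\Theta\|_{4/3}$ are uniformly bounded on compact sets and on $\{\operatorname{Re}\lambda\ge1\}$. For $\lambda>0$, moving the eigenvalues changes the resolvents by $o(1)$ in $\|\cdot\|_2$. Since

$$
\overline{\Xi Z^\top}=I-\lambda\overline G-\overline G\;\overline{ZR^\sharp Z^\top}, \tag{2.2}
$$

condition (c) gives, at positive integers $\lambda$,

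$$
\|\Phi(I+\Theta)-I\|_1\to0 . \tag{2.3}
$$

This extends to the whole domain. Indeed, apply any sequence of linear functionals of norm one and use Montel's theorem. Each limit is bounded on a half-plane and vanishes at the positive integers, so it vanishes identically by the Blaschke condition. For the same reason, (c) holds for all real $\lambda>0$.

Now let $\lambda$ be a real point of the domain, put $s=s_\mu(\lambda)$, and let $P_\eta$ be the spectral projection of $\Phi$ on $[-\eta,\eta]$. Testing (2.3) against $P_\eta$ gives $\tau(P_\eta)\le C\eta\,\tau(P_\eta)^{1/4}+o(1)$. Therefore

$$
\tau(P_\eta)\le C\eta^{4/3}+o(1), \tag{2.4}
$$

with $C$ locally uniform in $\lambda$. By (2.1), $\tau(\Theta)\to\gamma s$. Testing (2.3) against $\Phi^{-1}(I-P_\eta)$ now gives

$$
\tau\big(\Phi^{-1}(I-P_\eta)\big)=1+\gamma s+O(\eta^{1/3})+o(1).
$$

Let $\nu$ be any limit point of the mean eigenvalue distribution of $\Phi$. By (2.4), $1/x$ is $\nu$-integrable, and we have

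$$
\int x\,\mathrm d\nu=1-\gamma+\gamma\lambda s,\qquad\int x^{-1}\,\mathrm d\nu=1+\gamma s .
$$

Multiplying these identities yields

$$
Q(\lambda):=\gamma\lambda s^2+(\lambda+1-\gamma)s-1=\frac1{2\gamma}\iint\frac{(x-y)^2}{xy}\,\nu(\mathrm dx)\,\nu(\mathrm dy). \tag{2.5}
$$

*Property 1.* For $\lambda>0$, the measure $\nu$ is carried by $(0,1]$, so

$$
\gamma Q(\lambda)\ge\operatorname{Var}(\nu)\ge0 . \tag{2.6}
$$

The quadratic polynomial in $s$ in (2.5) has the unique positive root $s_{\mu_{\mathrm{MP}_\gamma}}(\lambda)$. This proves the first inequality. Next, $\lambda s=1-\lambda^{-1}+(1+\operatorname{Var}\mu)\lambda^{-2}+o(\lambda^{-2})$ as $\lambda\to\infty$. Hence

$$
\lambda^2Q(\lambda)\to\operatorname{Var}(\mu)-\gamma, \tag{2.7}
$$

which proves the second.

*Property 3.* Let $u\in(\gamma_-,\gamma_+)\setminus\operatorname{supp}\mu$ and $\lambda=-u$. The quadratic polynomial has discriminant $(u-\gamma_-)(u-\gamma_+)<0$, so $Q(-u)<0$. By (2.5), $\nu$ must charge both half-lines.

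This rules out $u>\sup\operatorname{supp}\mu$, where $\Phi$ is positive. It also rules out $u<\inf\operatorname{supp}\underline\mu$, where $\Phi$ is negative. It remains to rule out $u<\inf\operatorname{supp}\mu$. In that case $\Phi$ is Lipschitz in operator norm on $[-u,1]$. By Weyl's inequality and (2.4), its mean proportion of negative eigenvalues changes by at most $C\eta^{4/3}+o(1)$ over a step of length $\eta$. That proportion is zero at $\lambda=1$. Summing over $O(1/\eta)$ steps and letting $\eta\to0$ shows that it tends to zero at $-u$, a contradiction.

*Property 2.* Fix $\lambda,g>0$, and put $r=1/(1+g)$ and $A=R^\sharp-rI$. The second part of (c) reads

$$
A+(Z^\top\overline GZA)^\sharp=-r\big(Z^\top(\overline G-g)Z\big)^\sharp+o(1)
$$

in $\|\cdot\|_2$. Take the scalar product with $A=A^\sharp$ and use $\overline G\succeq0$. This gives

$$
\|A\|_2\le2\|(\overline G-g)Z\|_2+o(1). \tag{2.8}
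$$

We first show that either kind of equality implies

$$
\|\overline S-\gamma I\|_1\to0 . \tag{2.9}
$$

Since $\tau(\overline S)\to\gamma$, it suffices to approximate $\overline S$ by deterministic scalars. Take $g=s_{\underline\mu}(\lambda)$. By (2.6), $\limsup\lambda^2\|\overline G-g\|_2^2\le Q(\lambda)$.

If $Q(\lambda)=0$ for some $\lambda>0$, then $\overline G-g$ is bounded and tends to zero in $\|\cdot\|_2$, hence in $\|\cdot\|_4$. Thus $\|A\|_2\to0$ by (2.8). Then (2.2) gives $gr\overline S=(1-\lambda g)I+o(1)$ in $\|\cdot\|_1$, which proves (2.9).

If $\operatorname{Var}(\mu)=\gamma$, we use $\|S-\lambda(I-\lambda G)\|_1\le C_0/\lambda$ to get

$$
\limsup\|\overline S-\lambda(1-\lambda g)I\|_1\le C_0/\lambda+C\lambda\sqrt{Q(\lambda)} .
$$

Letting $\lambda\to\infty$ and using (2.7) proves (2.9) again.

Now choose $r=\lambda s_{\mu_{\mathrm{MP}_\gamma}}(\lambda)$ and $g=1/(\lambda+\gamma r)$. The Marchenko–Pastur equation says exactly that $r(1+g)=1$. Put $\alpha=\|\overline G-g\|_2$. By (2.9), $\|HZ\|_2^2=\gamma\|H\|_2^2+o(1)$ for uniformly bounded $\mathcal F$-measurable $H$. So (2.8) gives $\|A\|_2\le2\sqrt\gamma\,\alpha+o(1)$. By (2.2) and (2.9),

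$$
\overline G-g=-g\,\overline G\;\overline{ZAZ^\top}+o(1)\quad\text{in }\|\cdot\|_1 .
$$

Testing against $\overline G-g$, we obtain

$$
\alpha^2\le g\,\|ZA\|_2\,\|\overline G(\overline G-g)Z\|_2+o(1)\le4\gamma\lambda^{-2}\alpha^2+o(1).
$$

For $\lambda>2\sqrt\gamma$, both $\alpha$ and $\|A\|_2$ therefore tend to zero. Taking the trace of $A$ gives $s_\mu(\lambda)=s_{\mu_{\mathrm{MP}_\gamma}}(\lambda)$ for all such $\lambda$. Hence $\mu=\mu_{\mathrm{MP}_\gamma}$. ∎

From here to the end of Proposition 2.6, both entry laws have finite support. Constants $c,C$ depend only on these laws, on $\gamma$ and on $a$.

We use Talagrand's inequality [Tal95]: if $\xi$ has independent coordinates in $[-\Lambda,\Lambda]$ and $\mathcal K$ is closed and convex, then

$$
\mathbb P(\xi\in\mathcal K)\;\mathbb E\exp\big(\operatorname{dist}(\xi,\mathcal K)^2/16\Lambda^2\big)\le1 . \tag{2.10}
$$

Consequently, $\mathbb P(f(\xi)>\mathbb Ef(\xi)+t)\le Ce^{-ct^2}$ for convex $1$-Lipschitz $f$.

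Let $\mathcal G_n$ be the event on which

$$
\max_{i,j}|M_{ij}-\delta_{ij}|\le d^{-1/4},\qquad\operatorname{Tr}M^2\le C_0n,\qquad\sup_{|u|=1}\sum_i\langle x_i,u\rangle^4+\sup_{|u|=1}\sum_i\langle y_i,u\rangle^4\le C .
$$

Then $\mathbb P(\mathcal G_n)\ge1-n^{-3}$ for large $n$. The first bound follows from Hoeffding's inequality. For a unit vector $u$, the function $(\sum_i\langle x_i,u\rangle^4)^{1/4}$ is convex and $d^{-1/2}$-Lipschitz in $X$, and its fourth moment is at most $nd^{-2}(3+C\|u\|_\infty^2)$. Concentration and a $\frac12$-net give the third bound. Conditioning on $x_i$, the same concentration gives $\sum_{j\ne i}\langle x_i,x_j\rangle^4\le3\gamma a+o(1)$ for all $i$. The analogous bound for $Y$ is $3\gamma/a+o(1)$. The second bound then follows from $2M_{ij}^2\le\langle x_i,x_j\rangle^4+\langle y_i,y_j\rangle^4$.

The norm of $M$ can diverge, as in Example 1.5. We control it by projecting out a few columns. The next lemma is a known type of column selection bound [BDM14], and we prove it by the barrier method of [BSS12].

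**Lemma 2.3.** *For any matrix $Z$ and integer $k\ge1$, there is a set $J$ of at most $k$ columns such that the projection $\Pi$ on their orthogonal complement satisfies $\|\Pi Z\|^2\le2\operatorname{Tr}(ZZ^\top)/k$.*

*Proof.* Let $t$ be the initial value of $\operatorname{Tr}S$. We project out one column at a time and update $S$. Starting from $\theta=0$, we maintain $\theta\|S\|<1$ and $\operatorname{Tr}S(I-\theta S)^{-1}\le t$. We stop if $S=0$.

Increase $\theta$ by $1/(2t)$. Each eigenvalue $\phi\le t$ of $S(I-\theta S)^{-1}$ becomes $\phi'=\phi/(1-\phi/2t)\le2\phi$. The trace thus increases by at most $\sum\phi'^2/(2t)$.

Put $B=(I-\theta S)^{-1}$ at the new value of $\theta$. Projecting out a nonzero current column $w$ replaces $B$ by

$$
B-\frac{Bww^\top B}{w^\top Bw}+\frac{ww^\top}{|w|^2}.
$$

This lowers $\operatorname{Tr}SB=(\operatorname{Tr}B-N)/\theta$ by $w^\top SB^2w/w^\top Bw$. Over all columns, the numerators sum to $\sum\phi'^2$ and the denominators to $\sum\phi'\le2t$. So some column compensates for the increase. After $k$ steps, $\theta=k/(2t)$. ∎

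The next lemma uses the tensor structure. It will be essential that the exceptional term is a product of two errors.

**Lemma 2.4.** *Let $V_1,\dots,V_n\in\mathbb R^d\otimes\mathbb R^p$ be deterministic, with $|\sum c_jV_j|\le|c|$ for all $c\in\mathbb R^n$. Put*

$$
|v|_*^2=\max_{|T|\le d^{11/10}}\sum_{j\in T}\langle V_j,v\rangle^2 .
$$

*There are closed convex sets $\mathcal K_1,\mathcal K_2$ with $\mathbb P(x_1\in\mathcal K_1)\ge\frac12$ and $\mathbb P(y_1\in\mathcal K_2)\ge\frac12$ such that, on $\mathcal G_n$, the points $x_i^*\in\mathcal K_1$ and $y_i^*\in\mathcal K_2$ nearest to $x_i$ and $y_i$ satisfy*

$$
\frac1n\sum_i\big|z_i-(x_i-x_i^*)\otimes(y_i-y_i^*)\big|_*\le Cd^{-1/20}.
$$

*Proof.* View each $V_j$ as a $d\times p$ matrix, and define the seminorms

$$
\varphi_1(x)=\Big(\sum_j|V_j^\top x|^4\Big)^{1/4},\qquad\varphi_2(y)=\Big(\sum_j|V_jy|^4\Big)^{1/4}.
$$

Since $\operatorname{Tr}V_jV_j^\top\le1$, convexity gives $\mathbb E\varphi_1(x_1)^4\le Cn/d^2\le C$. It also gives $\sum_i\varphi_1(x_i)^4\le Cn$ on $\mathcal G_n$. The same bounds hold for $\varphi_2$.

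Let $t=\lceil d^{1/5}\rceil$ and $\kappa=\lceil t\log n\rceil$. For every nonempty $T$ with $|T|\le t$, take a $\frac12$-net of the unit sphere of $\mathbb R^T$. Together these nets have at most $e^{2\kappa}$ points. For each point $c$, put $V=\sum c_jV_j$, and let $P$ project on the first $\kappa$ left singular vectors of $V$. Then $\|V^\top(I-P)\|\le\kappa^{-1/2}$. Define $\mathcal K_1$ by

$$
|x|+\varphi_1(x)\le C,\qquad|Px|\le C\sqrt{\kappa/d},\qquad|V^\top(I-P)x|\le C/\sqrt d,
$$

the last two conditions being imposed at every net point. For large $C$, concentration shows that each of these two conditions fails for $x_1$ with probability at most $e^{-3\kappa}$. Markov's inequality handles the first condition. Hence $\mathbb P(x_1\in\mathcal K_1)\ge\frac12$.

Let $x\in\mathcal K_1$ and $y\in\mathbb R^p$. We have $|x^\top Vy|\le|Px||Vy|+|V^\top(I-P)x||y|$. Maximizing over the net gives, for $|T|\le t$,

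$$
\sum_{j\in T}(x^\top V_jy)^2\le\frac Cd\Big(|y|^2+\kappa\sum_{j\in T}|V_jy|^2\Big).
$$

Split a set of size at most $d^{11/10}$ into such pieces and use Cauchy–Schwarz. We get

$$
|x\otimes y|_*^2\le\frac Cd\big(d^{9/10}|y|^2+\kappa d^{11/20}\varphi_2(y)^2\big)\le Cd^{-1/10}\big(|y|^2+\varphi_2(y)^2\big).
$$

Define $\mathcal K_2$ symmetrically. The vector in the statement equals $x_i^*\otimes y_i+x_i\otimes y_i^*-x_i^*\otimes y_i^*$, so averaging over $i$ finishes the proof. ∎

For an orthogonal projection $\Pi$, a set $T$ of indices and an integer $\lambda\ge1$, put

$$
S_T=\sum_{j\notin T}\Pi z_jz_j^\top\Pi,\qquad G_T=\Pi(\lambda+S_T)^{-1}.
$$

Then $0\preceq G_T\preceq I$. For disjoint $T$ and $U$, the resolvent identity gives

$$
G_{T\cup U}-G_T=G_{T\cup U}Z_UZ_U^\top G_T=G_TZ_U\big(I+Z_U^\top G_{T\cup U}Z_U\big)Z_U^\top G_T . \tag{2.11}
$$

The function $h_v(T)=\sum_{\lambda\ge1}2^{-\lambda}v^\top G_T(\lambda)v$ is increasing in $T$ and lies in $[0,|v|^2]$. Call $T$ **$\rho$-saturated for $v$** if $|T|\ge d$ and

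$$
h_v(T')\le h_v(T)+(\log n)^{-1/4}\quad\text{whenever }T'\supset T\text{ and }|T'|\le\rho|T| .
$$

Suppose that $|v|\le2$. By enlarging a set as long as this condition fails, we see that every $T$ is contained in a $\rho$-saturated set of size at most

$$
\rho^{4(\log n)^{1/4}}\max(|T|,d). \tag{2.12}
$$

Once a saturated set is removed, the resolvent can be read from a small sample of columns.

**Lemma 2.5.** *Fix $K>0$, $q\in(0,1)$ and integers $\ell,L\ge1$. There is an integer $m$ with the following property. Let $Z$ and $\Pi$ be deterministic with $\|\Pi Z\|^2\le K$, and let $\mathcal V$ be a deterministic set of at most $e^{Cd}$ vectors. Let $J_1,\dots,J_m$ be independent random sets, each containing every index independently with probability $q/m$.*

*There are matrices $\widehat G_T(\lambda)$, computed only from $T$, $\Pi$, the sets $J_l$ and the columns indexed by these sets, such that with probability $1-o(1)$,*

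$$
|u^\top(G_T-\widehat G_T)v|\le3q\,|\Pi u|
$$

*simultaneously for all $\lambda\le\ell$ and all $(T,u,v)$ satisfying these conditions:*

- *$u$ and $v$ are each a linear combination of the columns of $Z_T$ and at most $L$ elements of $\mathcal V$;*
- *$|v|\le2$, and $T$ is $\log^2n$-saturated for $v$.*

*The probability bound is uniform in $Z$, $\Pi$ and $\mathcal V$.*

*Proof.* For $\lambda\le\ell$, choose a polynomial $f_\lambda$ within $q$ of $(x+\lambda)^{-1}$ on $[0,K]$, and let $m\ge1$ bound the degrees. Put

$$
\widehat S_l=\frac mq\sum_{j\in J_l\setminus T}\Pi z_jz_j^\top\Pi .
$$

Define $\widehat G_T$ by replacing each power $S_T^i$ in $\Pi f_\lambda(S_T)$ by $\widehat S_1\cdots\widehat S_i$. We may assume $|\Pi u|=1$. The polynomial approximation costs at most $2q$. By telescoping, it suffices to show that, for $l,i\le m$,

$$
u^\top\widehat S_1\cdots\widehat S_{l-1}(\widehat S_l-S_T)S_T^iv=\sum_{j\notin T}\Big(\frac mq\mathbf 1_{j\in J_l}-1\Big)\alpha_j\beta_j \tag{2.13}
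$$

is uniformly $o(1)$. Here $\alpha=Z^\top\Pi\widehat S_{l-1}\cdots\widehat S_1u$ and $\beta=Z^\top\Pi S_T^iv$. Both have bounded norm, because $\|\widehat S_l\|\le mK/q$, and neither depends on $J_l$.

Let $t=\lfloor|T|(\log^2n-1)\rfloor$. If $U$ is disjoint from $T$ and $|U|\le t$, then (2.11) and saturation give

$$
|Z_U^\top G_T(\lambda)v|^2\le2^\lambda(\log n)^{-1/4}\quad\text{for every integer }\lambda\ge1 .
$$

The functions $(x+\lambda)^{-1}$, $\lambda=1,2,\dots$, span a dense subspace of $C[0,K]$, since a signed measure annihilating them has zero Stieltjes transform. Approximating $x^i$ in this subspace shows that $|\beta_U|=o(1)$ uniformly.

The $t$ largest coordinates of $\beta$ outside $T$ therefore contribute $o(1)$ to (2.13). The remaining coordinates are $O(t^{-1/2})$. By Hoeffding's inequality, conditionally on $J_1,\dots,J_{l-1}$, their contribution exceeds $(\log n)^{-1/4}$ in absolute value with probability at most $2\exp(-c'|T|\log^{3/2}n)$. Here $c'>0$ depends on $K,q,m$.

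For $|T|=k\ge d$, there are $\exp(O(k\log n))$ choices of $T$ and of the elements of $\mathcal V$. For each choice, $\Pi u$ and $v$ lie in spaces of dimension at most $k+L$. So the allowed triples $(T,\Pi u,v)$ have a $1/n$-net, itself made of allowed triples, of size $\exp(O(k\log n))$. Since (2.13) is a bounded bilinear form, a union bound over these nets and over $k$ concludes. ∎

We can now derive the Dyson equations. We allow conditioning on a rare event in order to obtain an almost sure statement later.

**Proposition 2.6.** *Suppose that Assumptions 1.1 and 1.2 hold and that both entry laws have finite support. Along a subsequence, let $E_n\subset\mathcal G_n$ be events determined by $(X,Y)$, with $\mathbb P(E_n)\ge n^{-3}$ and $\mathbb E[\mu_n\mid E_n]\to\mu$. Then $\mu\in\mathcal D$.*

*Proof.* We work under $\mathbb P(\,\cdot\mid E_n)$, so (a) holds. On $\mathcal G_n$, any bounded number of columns of $Z$ are orthonormal up to $o(1)$, so (b) holds for sets of bounded size.

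Fix $\ell\ge1$ and $\varepsilon\in(0,1)$. We will find $\mathcal F$ and sets $T_k$ of bounded size such that, along a subsequence,

$$
\limsup\Big(\big\|\overline{\Xi Z^\top}\big\|_1+\big\|(Z^\top\Xi)^\sharp\big\|_2^2\Big)\le C\sqrt\varepsilon,\qquad\lambda=1,\dots,\ell . \tag{2.14}
$$

A diagonal argument in $\ell$ and $\varepsilon$ then gives the result.

*Step 1: the sets $T_k$.* Put $\sigma_{jk}=\sum_{\lambda\le\ell}R(\lambda)_{jk}^2$. This array is symmetric, with column sums at most $\ell$. Pass to a subsequence along which $\operatorname{Av}\sum_j\sigma_{jk}\mathbf 1_{\sigma_{jk}\ge t}$ converges for every rational $t>0$. Fix $t$ for which the limit is within $\varepsilon^2$ of its supremum, and set

$$
T_k=\{k\}\cup\{j:\sigma_{jk}\ge t\}.
$$

With $L=1+\lceil\ell/t\rceil$, each $T_k$ has at most $L$ elements, and each index belongs to at most $L$ of these sets. For every fixed $L'$,

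$$
\limsup\operatorname{Av}\max_{|U|\le L',\ U\cap T_k=\emptyset}\ \sum_{j\in U}\sigma_{jk}\le\varepsilon^2 . \tag{2.15}
$$

Indeed, for rational $t'\in(0,t)$, the entries in $[t',t)$ contribute at most $\varepsilon^2$ in the limit, and the smaller entries contribute at most $L't'$.

*Step 2: the $\sigma$-field and the copy.* Let $q>0$ be small. We call a quantity *negligible* if it tends to zero when $n\to\infty$ and then $q\to0$, with $\ell,\varepsilon,L$ fixed. Let $\mathsf H$ denote Shannon entropy. Among all functions $\omega_0$ of the finitely valued variable $(X,Y)$, choose one maximizing

$$
\sum_{\lambda\le\ell}\big\|\mathbb E[G(\lambda)\mid\omega_0]\big\|_2^2-\frac{\mathsf H(\omega_0)}{q^{2/3}nd},
$$

and put $\mathcal F=\sigma(\omega_0)$. Comparison with a constant function gives $\mathsf H(\omega_0)\le Cq^{2/3}nd$.

By Lemma 2.3, choose $J$ and $\Pi$ as functions of $Z$, with $|J|\le qn$ and $\|\Pi Z\|^2\le K:=3/q$. Independently of $(X,Y)$, draw $J_1,\dots,J_m$ as in Lemma 2.5. Draw one more independent set $J_0$ in the same way, with inclusion probability $q$. Define

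$$
\omega=\big(\omega_0,\ J,\ J_0,\dots,J_m,\ (z_j)_{j\in J\cup J_0\cup\dots\cup J_m}\big).
$$

A column takes at most $e^{Cd}$ values, so $\mathsf H(\omega)\le\mathsf H(\omega_0)+Cqnd$ for large $n$. For fixed $J_0,\dots,J_m$, the variable $\omega$ is a function of $(X,Y)$ that refines $\omega_0$. Using maximality and averaging over these sets, we obtain

$$
\big\|\mathbb E[G\mid\omega]-\overline G\big\|_2^2\le Cq^{1/3},\qquad\mathsf H(\omega)\le Cq^{2/3}nd . \tag{2.16}
$$

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $\omega$, and mark its associated matrices with primes. The pair $(X',Y')$ is also independent of $(J_0,\dots,J_m)$. It has the same $\omega_0$, the same $\Pi$ and the same sampled columns as $(X,Y)$. From now on, fix $\lambda\le\ell$.

*Step 3: deleting columns of the copy has little effect.* Define the seminorm

$$
|v|_\circ^2=\max_{|T|\le d^{11/10}}v^\top(G'_T-G'_\emptyset)v .
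$$

We have $|v|_\circ\le|v|$. Since $\|G'_\emptyset Z'\|\le1$, Lemma 2.4 applies to $V_j=G'_\emptyset z'_j$, and (2.11) gives $|v|_\circ\le\sqrt{1+K}\,|v|_*$. Therefore

$$
\operatorname{Av}|z_k|_\circ\le\operatorname{Av}\big[\operatorname{dist}(x_k,\mathcal K_1)\operatorname{dist}(y_k,\mathcal K_2)\big]+o(1).
$$

Condition on $(\omega,X',Y')$, which fixes $\mathcal K_1$ and $\mathcal K_2$. Let $\pi(\omega)$ be the probability of the observed value of $\omega$. The conditional law of $X$ has density at most $n^3/\pi(\omega)$ with respect to its original i.i.d. law. Under that i.i.d. law, (2.10) gives

$$
\mathbb E\exp\Big(cd\sum_k\operatorname{dist}(x_k,\mathcal K_1)^2\Big)\le2^n .
$$

By Jensen's inequality,

$$
cnd\operatorname{Av}\operatorname{dist}(x_k,\mathcal K_1)^2\le n\log2+3\log n+\mathsf H(\omega).
$$

The same holds for $Y$. By Cauchy–Schwarz and (2.16), for large $n$,

$$
\operatorname{Av}|z_k|_\circ\le Cq^{2/3}. \tag{2.17}
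$$

*Step 4: comparing the two resolvents.* Since $G_\emptyset=\lim_{\theta\to\infty}(\lambda+S+\theta(I-\Pi))^{-1}$, the difference $G-G_\emptyset$ lies between $0$ and $G$ and has rank at most $qn$. So $\widetilde R=I-Z^\top G_\emptyset Z$, which lies between $0$ and $I$, satisfies

$$
\|G-G_\emptyset\|_2^2\le q,\qquad\|\widetilde R-R\|_2^2\le q . \tag{2.18}
$$

Set $v_k=\sum_{j\in T_k}\widetilde R_{jk}z_j$. Then $|v_k|\le2$. By (2.11) and (2.17),

$$
G_\emptyset z_k=G_{T_k}v_k,\qquad\operatorname{Av}|v_k|_\circ\le CLq^{2/3}. \tag{2.19}
$$

Moreover, since $\|Z\|_4\le C$, any random matrix $A$ with $\|A\|\le1$ satisfies

$$
\operatorname{Av}|Av_k|\le L\operatorname{Av}|Az_k|\le CL\|A\|_4\le CL\|A\|_2^{1/2}. \tag{2.20}
$$

Using (2.12), choose $U_k\supset T_k$, as a function of $(X,Y)$, that is $e^{\sqrt{\log n}}$-saturated for $v_k$ with respect to $Z$. Then choose $W_k\supset U_k$ that is $\log^2n$-saturated for $v_k$ with respect to $Z'$. For large $n$, (2.12) gives

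$$
|W_k|\log^2n\le e^{\sqrt{\log n}}|U_k|\le d^{11/10}.
$$

It follows that $W_k$ is also $\log^2n$-saturated with respect to $Z$, and that $|(G_{W_k}-G_{U_k})v_k|=o(1)$. Here and below we use $|Av|^2\le v^\top Av$ for $0\preceq A\preceq I$.

Let $H$ be any $\mathcal F$-measurable matrix with $\|H\|\le1$. Let $\mathcal V$ consist of all possible values of a column, together with their images under $H$. Apply Lemma 2.5 once conditionally on $(X,Y)$ and once conditionally on $(X',Y')$. The two applications use the same $\mathcal V$ and produce the same matrices $\widehat G_T$. Thus, with probability $1-o(1)$, for all $k$,

$$
\big|u^\top(G_{U_k}-G'_{W_k})v_k\big|\le7q\,|\Pi u| \tag{2.21}
$$

whenever $u$ is a linear combination of at most $L$ elements of $\mathcal V$ and of the common columns $z_j=z'_j$ with $j\in U_k\cap J_0$.

*Step 5: deleting $T_k$ is as good as deleting $U_k$.* By (2.11) and (2.19),

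$$
\Delta_k:=v_k^\top(G_{U_k}-G_{T_k})v_k=\sum_{j\in U_k\setminus T_k}b_jc_j,\qquad b_j=-\widetilde R_{jk},\quad c_j=z_j^\top G_{U_k}v_k .
$$

We have $0\le\Delta_k\le4$, $|b|\le1$ and $|c|^2\le4K$.

First consider the $\lceil q^{-3}\rceil$ indices with largest $|b_j|$. Their columns are nearly orthonormal, so $c$ has norm at most $4$ on them. By (2.15) and (2.18), they contribute at most $4(\varepsilon+\sqrt q)+o(1)$ to $\operatorname{Av}\Delta_k$.

Let $F_k$ be the set of remaining indices, and put $\Gamma_k=\sum_{j\in F_k}b_jc_j$. Then $|\Gamma_k|\le8$, and $b_j^2\le q^3$ on $F_k$. Define

$$
w_j=q^{-1}b_j\mathbf 1_{j\in F_k\cap J_0},\qquad u=Zw=Z'w,\qquad\theta_k^2=|w|^2+|\Pi u|^2 .
$$

Given $(X,Y)$, only $J_0$ is random in these expressions. The variable $u^\top G_{U_k}v_k=\sum_jw_jc_j$ has conditional mean $\Gamma_k$ and conditional variance at most $4Kq^2=12q$. Also,

$$
\operatorname{Av}\theta_k^2\le q^{-1}+K+2q^{-1}=6/q .
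$$

For the copy, write $W=W_k$ and $B=I+Z_W'^\top G'_WZ'_W$. The resolvent identity gives $Z_W'^\top G'_W=BZ_W'^\top G'_\emptyset$. Cauchy–Schwarz for the form $B$, together with (2.11), then gives

$$
|u^\top G'_Wv_k|\le(w^\top Bw)^{1/2}\big(v_k^\top(G'_W-G'_\emptyset)v_k\big)^{1/2}\le\theta_k|v_k|_\circ .
$$

So, whenever (2.21) holds,

$$
|u^\top G_{U_k}v_k|\le\theta_k\big(7q+|v_k|_\circ\big).
$$

Take $k$ uniformly at random. By Markov's inequality and (2.19), outside an event of negligible probability we have

$$
\theta_k\le q^{-11/20},\qquad|v_k|_\circ\le q^{3/5},\qquad|u^\top G_{U_k}v_k-\Gamma_k|\le q^{1/4}.
$$

Hence $|\Gamma_k|\le9q^{1/20}$ outside an event of negligible probability. Since $\Gamma_k$ is bounded, $\operatorname{Av}|\Gamma_k|$ is negligible. We conclude that

$$
\operatorname{Av}|(G_{U_k}-G_{T_k})v_k|\le(\operatorname{Av}\Delta_k)^{1/2}\le2\sqrt\varepsilon+\text{negligible}. \tag{2.22}
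$$

*Step 6: conclusion.* Let $u_k$ be functions of $(X,Y)$ with $|u_k|\le2$, each a linear combination of at most $L$ elements of $\mathcal V$. Write $f_k\approx g_k$ if $\operatorname{Av}|u_k^\top(f_k-g_k)|$ is at most $C\sqrt\varepsilon$ plus a negligible term. Then

$$
Gz_k\approx G_\emptyset z_k=G_{T_k}v_k\approx G_{U_k}v_k\approx G'_{W_k}v_k\approx G'_\emptyset v_k\approx G'v_k .
$$

The first and last comparisons follow from (2.18) and (2.20). The three in the middle follow from (2.22), (2.21) and (2.19), in that order.

Take the conditional expectation given $(X,Y,\omega)$. This replaces $G'$ by $\mathbb E[G\mid\omega]$. By (2.16), (2.18) and (2.20),

$$
Gz_k\approx\mathbb E[G\mid\omega]\,v_k\approx\overline Gv_k\approx\overline GZR^\sharp e_k .
$$

In other words, $\Xi e_k\approx0$.

First take $u_k=Hz_k$, where $H$ is the orthogonal polar factor of $\overline{\Xi Z^\top}$. This bounds $\|\overline{\Xi Z^\top}\|_1$. Next take $u_k=Z_{T_k}\zeta_k$, where $\zeta_k$ is a unit vector in the direction of $Z_{T_k}^\top\Xi e_k$. This bounds $\operatorname{Av}|Z_{T_k}^\top\Xi e_k|$. The columns of $\Xi$ have bounded norm, so it also bounds $\|(Z^\top\Xi)^\sharp\|_2^2$. Choosing $q$ small enough proves (2.14). ∎

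It remains to return to general entries. Let $\mathcal L$ denote the Lévy distance.

**Proposition 2.7.** *Suppose that Assumptions 1.1 and 1.2 hold, and let $\delta\in(0,1)$. There are matrices $\widetilde X,\widetilde Y$ satisfying Assumption 1.1, with finitely supported entry laws, such that the corresponding eigenvalue distribution $\widetilde\mu_n$ satisfies $\limsup\mathcal L(\mu_n,\widetilde\mu_n)\le C\sqrt\delta$ almost surely. Here $C$ is an absolute constant.*

*Proof.* Apply to each entry of $X$ a fixed finitely valued function, chosen so that the result is centered, has variance $1$, and is within $\delta$ of the entry in $L^2$. Do the same for $Y$. Call $i$ good if

$$
|x_i|,\ |y_i|\le2,\qquad|x_i-\widetilde x_i|,\ |y_i-\widetilde y_i|\le2\delta .
$$

By the weak law of large numbers, the number of bad indices is bounded by a sum of two binomial variables with success probabilities $o(1)$. It is therefore $o(n)$ almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma.

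Setting the bad columns of $Z$ and $\widetilde Z$ to zero changes their eigenvalue distributions by $o(1)$, by the rank inequality [BS10, Theorem A.44]. The good columns have bounded norm and satisfy $|z_i-\widetilde z_i|\le12\delta$. For the modified matrices, [BS10, Corollary A.42] gives

$$
\mathcal L^4\le\frac2{n^2}\operatorname{Tr}\big(Z^\top Z+\widetilde Z^\top\widetilde Z\big)\operatorname{Tr}\big((Z-\widetilde Z)^\top(Z-\widetilde Z)\big)\le C\delta^2 .\qquad∎
$$

*Proof of Theorem 1.3.* Suppose first that the entry laws have finite support. Every $\mu\notin\mathcal D$ has an open neighborhood $O$ such that $\mathbb P(\mu_n\in O)\le n^{-2}$ for all large $n$. Otherwise, shrinking neighborhoods, intersected with $\mathcal G_n$, would give events satisfying the hypotheses of Proposition 2.6.

For $\eta>0$, consider the measures with second moment at most $C_0$ and Lévy distance at least $\eta$ from $\mathcal D$. They form a compact set, which is covered by finitely many such neighborhoods. Since $\mathbb P(\mathcal G_n^c)$ is summable, the Borel–Cantelli lemma gives

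$$
\mathcal L(\mu_n,\mathcal D)\to0\quad\text{almost surely}. \tag{2.23}
$$

The set $\mathcal D$ does not depend on the entry laws. Proposition 2.7, with $\delta\to0$, therefore extends (2.23) to Assumption 1.1. As $\mathcal D$ is compact, $(\mu_n)$ is almost surely tight and all its limit points belong to $\mathcal D$. Proposition 2.2 concludes. ∎

*Proof of Corollary 1.4.* By the weak law of large numbers, $M_{ii}=|x_i|^2|y_i|^2\to1$ in probability, uniformly in $i$. Replacing the diagonal of $M$ by ones is thus, with probability tending to one, the sum of a perturbation of rank $o(n)$ and a perturbation of norm $o(1)$. It does not change the limit points in law of $\mu_n$.

By (2.23), the laws of $\mu_n$ are tight, and every limit point is the law of a random element $\mu$ of $\mathcal D$. Fatou's lemma and (1.2) give

$$
\mathbb E\operatorname{Var}(\mu)=\mathbb E\int(x-1)^2\,\mu(\mathrm dx)\le\gamma .
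$$

By property 1, $\operatorname{Var}(\mu)=\gamma$ almost surely. By property 2, $\mu=\mu_{\mathrm{MP}_\gamma}$ almost surely, which proves convergence in probability.

Finally, if $(x_i,x_j)$ is independent of $(y_i,y_j)$, then $\mathbb E[M_{ij}^2]=\mathbb E\langle x_i,x_j\rangle^2\,\mathbb E\langle y_i,y_j\rangle^2=1/(dp)$. So (1.2) holds. ∎
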